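# Solving Random Donor-Recipient Bi-level Knapsack Problems Exactly in Polynomial Time with High Probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Donor-Recipient Bi-level Knapsack Problem (DR-BKP), a donor subsidises the costs of $n$ indivisible projects. A recipient then divides her budget between these projects and an external project. The problem is NP-hard and co-NP-hard. We show that, with high probability, random instances can be solved exactly in polynomial time.

In our model the projects are independent, and the cost and two profits of each have a joint density on the unit cube that is bounded above and away from zero. Both budgets are of order $n$ and carry a bounded random perturbation, and together they leave a constant fraction of the total cost uncovered. The external project may have any nondecreasing concave return of bounded slope.

Our algorithm uses $(n/\delta)^{O(1)}$ operations, never returns a suboptimal solution, and reports failure with probability at most $\delta$. It rests on a structure theorem for the same model. With high probability, every optimal solution subsidises its projects down to a common cost-effectiveness threshold, up to a total discrepancy of $O(\log n)$. It also selects its projects by two linear inequalities, with $O(\log n)$ exceptions.

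**Keywords:** Bi-level optimization, Bi-level knapsack problems, Average-case analysis, Healthcare economics

## 1. Introduction

An optimistic bi-level program has the form

$$\max_{\mathbf y\in Y,\ \mathbf x}\ \Big\{f(\mathbf y,\mathbf x):\ \mathbf x\in\arg\max_{\mathbf x'\in X(\mathbf y)} g(\mathbf y,\mathbf x')\Big\}.$$

A leader commits to $\mathbf y$ and a follower replies optimally, with ties resolved in the leader's favour. Such programs are especially difficult when $\mathbf x$ is discrete and a continuous $\mathbf y$ changes the coefficients of the follower's constraints. The feasible set need not be closed, and an arbitrarily small change of $\mathbf y$ can change the reply completely. We study a knapsack problem of this kind in which the dimensions of both levels grow.

**Motivation:** A donor who pays for the most cost-effective health projects may only replace money that the recipient country would have spent anyway. Morton *et al.* [1] therefore proposed to subsidise projects that miss the country's cost-effectiveness threshold, by just enough to reach it. They supported this *threshold rule* with a bi-level model, which they solved for a country able to afford all the projects by herself.

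Ghatkar *et al.* [2] removed that assumption and named the problem DR-BKP. They proved it NP-hard and co-NP-hard. They also gave two finitely convergent algorithms for a linear external project that can absorb the recipient's whole budget.

This leaves two basic questions. Can typical large instances be solved efficiently? Does the threshold rule still describe optimal aid when the recipient's budget binds?

### 1.1. Contribution

We answer both questions positively for independent projects with densities bounded above and away from zero, and budgets of order $n$ that do not cover all projects. Section 3.1 gives the precise assumptions.

- **An exact algorithm (Theorem 1).** If the budgets are also randomly perturbed, by at most the largest possible project cost, then DR-BKP can be solved to optimality in polynomial time with high probability. The algorithm recognises the cases in which it fails.
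- **The form of optimal aid (Theorem 2).** With high probability, every optimal solution follows the threshold rule up to $O(\log n)$ units of money in total, out of an aid budget of order $n$. Moreover, one list of polynomially many project sets contains the optimal sets for all admissible budgets and external projects at once.

Both results allow concave external returns of bounded slope, and neither requires the external project to absorb the recipient's budget. These are two of the extensions proposed in [2].

The degree of the polynomial depends on the constants of the model, and our bound on it is large. The test instances of [2] have only a few distinct profit-to-cost ratios and lie outside our model.

Sections 2 and 3 define the problem and the model. Section 4 describes optimal subsidies. Section 5 enumerates the candidate project sets, and Section 6 computes subsidies for them.

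### 1.2. Previous work

The algorithms of [2] adapt those of Lozano and Smith [3] and Xu and Wang [4]; see also Ghatkar [5]. Köppe *et al.* [6] solve linear bi-level programs with a continuous leader and an integer follower in polynomial time when the follower's dimension is fixed. Sugishita and Carvalho [7] show that bi-level integer programming is $\Sigma_2^p$-complete even with a fixed number of leader variables.

**Bi-level Knapsack Problems:** Caprara *et al.* [8] proved $\Sigma_2^p$-completeness for three classical variants. Pferschy *et al.* [9] studied a leader who controls item weights. We know of no earlier polynomial average-case bound for DR-BKP.

**Random Knapsack Problems:** For single-level problems, Lueker [10] bounded the expected integrality gap by $O(\log^2 n/n)$. Goldberg and Marchetti-Spaccamela [11] turned this into an exact algorithm, which Dyer and Frieze [12] extended to several constraints. Beier and Vöcking [13] obtained expected polynomial time. Dey *et al.* [14] and Borst *et al.* [15] analysed branch-and-bound.

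These results do not apply directly to DR-BKP, whose feasible sets are defined by exponentially many conditions on unknown prices. The general theorem of Beier and Vöcking [16] needs a pseudo-polynomial algorithm, whose existence is left open in [2].

We borrow several tools. The rounding and counting in Section 5 follow [10–12, 14, 15]. The subset-sum argument in Lemma 1 is a planar version of those of Lueker [17] and da Cunha *et al.* [18]. Section 6 combines the relaxation method [19] with approximate knapsack separation in the spirit of Karmarkar and Karp [20].

The main new step is Lemma 6. It shows that at a donor's optimum the recipient behaves as if there were one exchange rate between money and profit, with error $O(\log n/n)$ on exchanges of bounded net value.

## 2. Notation and Definitions

Each project $i\in I=\{1,\dots,n\}$ has a cost $c_i$, a recipient profit $v_i$ and a donor profit $w_i$, all scaled to lie in $(0,1]$. We write $c(S)=\sum_{i\in S}c_i$ and likewise for other vectors. We also write $t^+=\max\{t,0\}$, and $\oplus$ for symmetric difference.

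The donor's budget is $B_d$ and the recipient's is $B_r$. Spending $z\ge0$ on the external project gives the recipient a profit $h(z)$, where $h$ is continuous, concave and nondecreasing, and $h(0)=0$. The model of [2] is $h(z)=v_0\min\{1,z/c_0\}$.

Problem DONOR:
$$\max\big\{w(S):\ \mathbf y\in[0,1]^n,\ \ \mathbf c^T\mathbf y\le B_d,\ \ (S,\sigma)\text{ is optimal for RECIPIENT}(\mathbf y)\big\}.$$

Problem RECIPIENT($\mathbf y$):
$$\max\Big\{v(T)+h(z):\ T\subseteq I,\ \ z\ge0,\ \ \sum_{i\in T}c_i(1-y_i)+z\le B_r\Big\}.$$

A set $S$ is *implementable* if it occurs in a feasible solution of DONOR. The recipient's reply stays optimal if subsidies outside $S$ are withdrawn and unused money goes to the external project. We therefore write a solution as $(S,\mathbf p,\sigma)$. Here $p_i=c_i(1-y_i)$ is the *price* of $i\in S$, and $p(S)+\sigma=B_r$.

**Definition 1.** Let $S\subseteq I$ and $\sigma\ge0$, and let $0\le p_i\le c_i$ for $i\in S$.

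- A *purchase* is a pair $(A,z)$ with $A\subseteq I\setminus S$ and $z\ge\sigma$. Its *value* is $v(A)+h(z)-h(\sigma)$ and its *cost* is $c(A)+z-\sigma$.
- A *sale* is a pair $(R,z)$ with $R\subseteq S$ and $0\le z\le\sigma$. Its *value* is $v(R)+h(\sigma)-h(z)$ and its *revenue* is $p(R)+\sigma-z$.

The triple $(S,\mathbf p,\sigma)$ is *stable* if, whenever a purchase has greater value than a sale, its cost exceeds the revenue of that sale.

Lowering prices preserves stability.

## 3. Properties and assumptions

**Proposition 1.**

(a) *A triple $(S,\mathbf p,\sigma)$ is stable if and only if $(S,\sigma)$ is optimal for a recipient with budget $p(S)+\sigma$ who pays $\mathbf p$ on $S$ and $\mathbf c$ elsewhere.*

(b) *The triple $(S,\mathbf 0,\sigma)$ is stable if and only if $v_j\le h(\sigma)-h(\sigma-c_j)$ for all $j\notin S$ with $c_j\le\sigma$. It remains stable when $\sigma$ is lowered.*

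(c) *A set $S$ is implementable if and only if some stable triple $(S,\mathbf p,\sigma)$ satisfies*
$$p(S)+\sigma\ge B_r,\qquad c(S)+\sigma\le B_r+B_d. \tag{1}$$

*Proof.* (a) Every alternative reply consists of a purchase and a sale. Conversely, a purchase $(A,z_1)$ and a sale $(R,z_2)$ give the reply $((S\cup A)\setminus R,\ z_1+z_2-\sigma)$. Its extra expenditure is the cost minus the revenue. By concavity, its extra profit is at least the difference of the two values.

(b) Necessity is clear. The function $x\mapsto h(\sigma)-h(\sigma-x)$ is convex and vanishes at $0$, so it is superadditive. The stated inequalities thus give $v(A)\le h(\sigma)-h(\sigma-c(A))$ for every $A\subseteq I\setminus S$ with $c(A)\le\sigma$. By (a), this is stability. The function can only increase when $\sigma$ is lowered.

(c) Necessity follows from (a). For sufficiency, if $\sigma>B_r$, use $(S,\mathbf 0,B_r)$, which is stable by (b). Otherwise scale the prices down until $p(S)+\sigma=B_r$. In both cases the total subsidy is at most $B_d$. ∎

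For a threshold $\theta>0$, define
$$q_\theta(i)=\min\{c_i,\theta v_i\},\qquad Z(\theta)=\arg\max_{z\ge0}\ \big(\theta h(z)-z\big).$$
The prices $q_\theta$ are those of the threshold rule.

We will always have $B_r<n$, so we may take $h$ constant on $[n,\infty)$. Then $Z(\theta)$ is a nonempty compact interval, and $\max Z(\theta)\le\min Z(\theta')$ for $\theta<\theta'$. The graph of $Z$ is closed, so these intervals leave no gaps as $\theta$ increases.

**Proposition 2.** *If $\sigma\in Z(\theta)$ and $S$ contains every $i$ with $c_i<\theta v_i$, then $(S,q_\theta,\sigma)$ is stable.*

*Proof.* Every purchase costs at least $\theta$ times its value. Every sale earns at most $\theta$ times its value. ∎

Threshold prices do not always suffice. Before scaling, let $h=0$, $B_r=7$ and $B_d=1$, and let the pairs $(c_i,v_i)$ be $(4,3),(4,3),(1,2)$. Prices of $3.5$ implement $\{1,2\}$. Proposition 2 would require $\theta\le1/2$, and hence subsidies of at least $5$.

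### 3.1. Random instances

Fix $\gamma\in(0,1/2)$. All constants, including those in $O(\cdot)$, depend only on $\gamma$.

**(A1)** The vectors $(c_i,v_i,w_i)$ are independent. Each has a density on $[0,1]^3$ with values in $[\gamma,1/\gamma]$.

**(A2)** The slope of $h$ is at most $1/\gamma$. The budgets satisfy $B_r,B_d\ge\gamma n$ and $B_r+B_d\le c(I)-\gamma n$.

**(A3)** $B_r=b_r+\xi_r$ and $B_d=b_d+\xi_d$, where $\xi_r,\xi_d$ are uniform on $[0,1]$ and independent of each other and of all other data.

The densities may differ between projects, and $h,b_r,b_d$ may be chosen after the projects are drawn.

We count arithmetic operations, comparisons, and evaluations of $h$ and of $t\mapsto\min\{z:h(z)\ge t\}$. For rational data and an explicit piecewise linear $h$, all numbers that arise have polynomial length.

**Theorem 1.** *There is a deterministic algorithm that takes $\delta\in(0,1/2)$ and an instance satisfying (A2), performs $(n/\delta)^{O(1)}$ operations, and either returns an optimal solution of DR-BKP or reports failure. Under (A1) and (A3), the probability that (A2) holds and the algorithm reports failure is at most $\delta$.*

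Put
$$\ell=\lceil\ln(2n/\delta)\rceil,\qquad \varepsilon=\ell/n,\qquad X_i=(w_i,-c_i,v_i).$$
The points $X_i$ lie in the cube $Q=[0,1]\times[-1,0]\times[0,1]$. Let $\Delta=\{u\in\mathbb R^3_{\ge0}:u_1+u_2+u_3=1\}$, and define
$$T(\theta,u)=\{i:\ c_i<\theta v_i\ \text{ or }\ u\cdot X_i>0\}.$$

**Theorem 2.** *Under (A1), the following holds with probability at least $1-\delta/2$. A list $\mathcal L$ of project sets can be computed from the projects alone in $(n/\delta)^{O(1)}$ operations. For all $h,B_r,B_d$ satisfying (A2) and every optimal solution $(S,\mathbf p,\sigma)$, there are $\theta>0$ and $u\in\Delta$ such that*

(a) $\sum_{i\in S}|p_i-q_\theta(i)|=O(\ell)$;

(b) $|S\oplus T(\theta,u)|=O(\ell)$;

(c) $S\in\mathcal L$.

If $n=O(\ell)$, Theorem 2 is trivial with $\mathcal L=2^I$. Since $\ell\ge\ln n$, we may assume until the end of Section 5 that $\ell$ is sufficiently large and $\varepsilon$ sufficiently small in terms of $\gamma$.

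### 3.2. Regular instances

The randomness of the projects enters only through three properties. Put
$$C_1=72/\gamma,\qquad \alpha=\gamma/(12C_1),\qquad \alpha_1=\gamma\alpha/12.$$

**(R1)** Every slab of width $\varepsilon$ contains at most $C_1\ell$ of the points $X_i$. Hence a slab of width $s$ contains at most $C_1(ns+\ell)$ of them.

**(R2)** For every $\theta\in[\gamma/3,1/\alpha]$, at least $\ell$ projects satisfy
$$(\theta-C_2\varepsilon)v_i\le c_i<\theta v_i,\qquad c_i\ge\alpha_1,\qquad w_i\le\alpha\alpha_1/3 .$$

**(R3)** Let $u\in\Delta$, and let $\mathcal B\subseteq Q$ be a ball of radius $r$ centred on the plane $u\cdot x=0$. Let $f\in[-3,3]^3$ satisfy $|u\cdot f|\le3\Lambda\varepsilon$. Then there is a set $N$ of $O(\ell)$ projects, each with $X_i\in\mathcal B$ and $|u\cdot X_i|>\Lambda\varepsilon$, such that
$$\Big\|f+\sum_{i\in N}\operatorname{sign}(u\cdot X_i)\,X_i\Big\|=O(\ell\varepsilon).$$

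The constants $r,\Lambda>0$ are fixed in Section 5 in terms of $\gamma$ and $C_2$. The choice of $C_2$ does not depend on them.

**Lemma 1.** *For a suitable $C_2$ and any constants $r,\Lambda>0$, there is a test using $e^{O(\ell)}$ operations that accepts only if (R1)–(R3) hold. Under (A1), it accepts with probability at least $1-e^{-\ell}$.*

*Proof.* A *grid point* is a point whose coordinates are multiples of $1/n$. We give $O(n^4)$ checks, each failing with probability at most $e^{-10\ell}$. Since $n\le e^\ell$, a union bound then finishes the proof.

*(R1).* Take grid points $u$ and $t$ with $1/2\le\|u\|_2\le2$ and $|t|\le3$. Check that at most $C_1\ell$ points satisfy $|u\cdot X_i-t|\le\varepsilon$. Within $Q$, every slab of width $\varepsilon$ is contained in one of these slabs. Each count has mean at most $12\ell/\gamma$. By the Chernoff bound, it exceeds $C_1\ell$ with probability at most $2^{-C_1\ell}$.

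*(R2).* For each grid point $\hat\theta\in[\gamma/4,1/\alpha]$, check that at least $\ell$ projects satisfy
$$\alpha/2\le v_i\le\alpha,\qquad(\hat\theta-C_2\varepsilon/2)v_i\le c_i<\hat\theta v_i,\qquad w_i\le\alpha\alpha_1/3.$$
Rounding $\theta$ down gives (R2). The mean count is $\Omega(C_2\ell)$, so a large $C_2$ gives the required probability.

*(R3).* Let $\rho=r/4$ and $m=\lceil6/\rho\rceil$, and let $\Lambda'$ be a large constant. Take a grid point $\hat u\in\Delta$, and permute the coordinates so that $\hat u_3\ge1/3$. Let $\pi$ be the projection onto the first two coordinates. For a grid point $\hat x\in\pi(Q)$, put
$$E^\pm=\{x:\ \|\pi(x)-\hat x\|_\infty\le\rho,\ \ (\Lambda+2)\varepsilon\le\pm\,\hat u\cdot x\le\Lambda'\varepsilon\}.$$
If both sets lie in $Q$, form all subset sums of the vectors $\pi(X_i)$ for $X_i\in E^+$ and $-\pi(X_i)$ for $X_i\in E^-$. Check that every grid point of $[-3,3]^2$ is within $2m\varepsilon$ of such a sum in the maximum norm. Once (R1) has been verified, there are only $O(\ell)$ vectors, so this takes $e^{O(\ell)}$ operations.

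These checks imply (R3). Round $u$ to $\hat u$, and round the projected centre of $\mathcal B$ to $\hat x$. Points of $E^\pm$ are within $\sqrt6\rho+O(\varepsilon)<r$ of the centre and satisfy $\pm u\cdot x>\Lambda\varepsilon$. Choose $N$ so that its signed sum approximates $-\pi(f)$. The vector in (R3) then has its first two coordinates $O(\varepsilon)$, and its inner product with $\hat u$ is $O(\ell\varepsilon)$. Its norm is therefore $O(\ell\varepsilon)$.

It remains to bound the failure probability. By (A1), we may generate each $X_i$ so that with probability $\gamma$ it is drawn uniformly from $Q$. Each of $E^\pm$ receives at least $4\gamma\rho^2(\Lambda'-\Lambda-2)\ell$ such uniform points in expectation. Condition on which points these are, and pair those of $E^+$ with those of $E^-$. The projected differences $D_1,D_2,\dots$ are independent, with density at least $1/(16\rho^2)$ on $[-\rho,\rho]^2$.

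Let $W=[-\rho/2,\rho/2]^2$, and define
$$V_0=[-\varepsilon,\varepsilon]^2,\qquad V_{s+1}=V_s\cup\big((V_s+D_{s+1})\cap W\big).$$
Let $\phi_s$ be the fraction of $W$ covered by $V_s$, and let $\psi_s=\min\{\phi_s,1-\phi_s\}$. The increment $\phi_{s+1}-\phi_s$ is at most $\psi_s$. By Fubini's theorem, its conditional mean is at least $\phi_s(1-\phi_s)/16\ge\psi_s/32$. So it is at least $\psi_s/64$ with conditional probability at least $1/64$.

After $O(\log n)$ such successes, the uncovered area is below $\varepsilon^2$. Every point of $W$ is then within $2\varepsilon$ of a subset sum. A batch of $O(\ell)$ pairs achieves this except with probability $e^{-11\ell}$.

Each point of $[-3,3]^2$ is a sum of $m$ points of $W$, so $m$ disjoint batches suffice. For large $\Lambda'$, that many pairs exist except with probability $e^{-11\ell}$. ∎

## 4. Structure of Optimal Subsidies

Assume (A2), (R1) and (R2), and fix an optimal solution $(S,\mathbf p,\sigma)$. The arguments in this section and the next are deterministic.

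By (1) and (A2), we have $c(I\setminus S)\ge\gamma n$. By (R1), at most $\gamma n/2$ projects have $\min\{c_i,v_i,w_i\}<\alpha$. Hence there is a set $U\subseteq I\setminus S$ with
$$|U|\ge\gamma n/2,\qquad c_i,v_i,w_i\ge\alpha\quad(i\in U).$$

We fix the following constants, in this order:
$$\beta=\frac{\gamma^2\alpha}{10},\qquad \beta_1=\frac{\beta}{4C_1},\qquad k=\frac{128C_1}{\beta}+1,$$
$$C_3=\frac{4(C_2+3)}{\beta\beta_1},\qquad K=\lceil(C_3+1)(k+1)\rceil+1 .$$

### 4.1. The threshold

We read the threshold off the best purchases of bounded value that the recipient declines.

**Lemma 2.** *There are $\theta\in[\gamma/3,1/\alpha]$ and a purchase $(A_0,z_0)$ of value $K_0\in[K,K+1]$ that minimises $\mathrm{cost}-\theta\cdot\mathrm{value}$ over all purchases. Moreover, some $\sigma_1\in Z(\theta)$ satisfies $|\sigma-\sigma_1|\le\theta K_0$.*

*Proof.* For a given $\theta$, a minimiser takes all $j\notin S$ with $c_j<\theta v_j$, any of those with $c_j=\theta v_j$, and a level $\max\{\sigma,z\}$ with $z\in Z(\theta)$. For small $\theta$ this is the empty purchase.

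As $\theta$ increases, we can move through minimisers by adding projects one at a time and raising the level continuously. At $\theta=1/\alpha$ we reach a purchase containing $U$, whose value exceeds $K+1$. Some minimiser on the way has value $K_0\in[K,K+1]$.

Comparison with the empty purchase shows that its cost is at most $\theta K_0$. By stability,
$$\text{every sale of value less than }K_0\text{ has revenue less than }\theta K_0. \tag{2}$$

We have $\min Z(\theta)\le z_0\le\sigma+\theta K_0$. If $\sigma-\theta K_0\ge\max Z(\theta)$, then the sale $(\emptyset,\sigma-\theta K_0)$ has revenue $\theta K_0$ and value less than $K_0$, contrary to (2). So $\sigma_1$ exists.

Finally, suppose $\theta<\gamma$. Then $Z(\theta)=\{0\}$, so $\sigma\le\theta K_0$. Split $S$ into groups of at most $K-1$ projects and apply (2) to each group. This gives
$$\gamma n\le p(S)+\sigma\le\theta(K+1)\Big(\frac n{K-1}+2\Big)\le3\theta n ,$$
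so $\theta\ge\gamma/3$. ∎

Let $H=\{i\in S:c_i>\theta v_i\}$.

**Lemma 3.** *We have $q_\theta(S)\le p(S)+(C_2+3)\ell$ and $|H|\ge\beta n$.*

*Proof.* The set $S_1=S\cup A_0$ contains every $i$ with $c_i<\theta v_i$. It also satisfies
$$c(S_1)+\sigma_1\le c(S)+\sigma+O(1),\qquad |U\setminus S_1|\ge\gamma n/3 .$$
If either claim fails, we construct a triple $(S',q_{\theta'},\sigma')$ as in Proposition 2 that satisfies (1) and has $w(S')>w(S)$. This contradicts optimality.

Suppose the first claim fails, and put $\theta^-=\theta-C_2\varepsilon$.

*Case 1: $\max Z(\theta^-)\ge\sigma_1-\ell$.* Take $\theta'=\theta^-$ and $\sigma'=\max Z(\theta^-)\le\sigma_1$. To obtain $S'$, remove from $S_1$ exactly $\ell$ projects given by (R2), and add $\lceil\alpha_1\ell/2\rceil$ projects of $U\setminus S_1$. The donor gains at least $\alpha\alpha_1\ell/6$, and the total cost falls by at least $\alpha_1\ell/2-1$.

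*Case 2: $\max Z(\theta^-)<\sigma_1-\ell$.* Then $\sigma'=\sigma_1-\ell$ lies in $Z(\theta')$ for some $\theta'\in[\theta^-,\theta]$. To obtain $S'$, add one project of $U\setminus S_1$ to $S_1$.

In both cases $c(S')+\sigma'\le c(S)+\sigma$, because $\ell$ is large. Also
$$q_{\theta'}(S')+\sigma'\ge q_\theta(S)+\sigma-(C_2+2)\ell-O(1)\ge p(S)+\sigma=B_r .$$
This proves the first claim.

Now suppose $|H|<\beta n$. Then $q_\theta(S)\ge c(S)-\beta n$. Add $\lfloor\gamma n/3\rfloor$ projects of $U\setminus S_1$ to $S_1$, and take $\theta'=\theta$ and $\sigma'=\sigma_1$. Each added project has $q_\theta(i)\ge\gamma\alpha/3$, so
$$q_\theta(S')+\sigma_1\ge B_r-\beta n+\gamma^2\alpha n/9-O(1)\ge B_r .$$
By the first claim,
$$c(S')+\sigma_1\le B_r+\beta n+\gamma n/3+O(\ell)\le B_r+B_d .\qquad∎$$

### 4.2. A single exchange rate

We use the following consequence of a theorem of Erdős and Graham [21]. *If $m\ge2$ and $0<a_1<\dots<a_m$ are integers with greatest common divisor $1$, then every integer that is at least $2a_m^2/m$ is a nonnegative integer combination of them.*

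**Lemma 4.** *Let $G'$ be any set of at least $\beta n/8$ projects with $v_i\ge\beta_1$, and let $k\le t\le K+1$. Then $G'$ has a subset $F$ with $t-O(\varepsilon)\le v(F)<t$. It also has a subset $F$ with $t<v(F)\le t+O(\varepsilon)$. Both have $O(1)$ members.*

*Proof.* Call an integer $a\le\lceil1/\varepsilon\rceil$ *heavy* if at least $\beta\ell/32$ projects of $G'$ have $v_i\in((a-1)\varepsilon,a\varepsilon]$. The other intervals hold at most $\beta n/16$ projects of $G'$. By (R1), there are $m\ge\beta/(16C_1\varepsilon)$ heavy integers.

The heavy integers are at most $2/\varepsilon$, so their greatest common divisor $d$ is $O(1)$. Since $2(2/\varepsilon)^2/m\le(k-1)/\varepsilon$, every multiple $s$ of $d$ with $k-1\le s\varepsilon\le K+2$ is a sum of heavy integers.

This sum has at most $(K+2)/\beta_1$ terms. As $\ell$ is large, we can represent the terms by distinct projects of $G'$. Their total value lies in $[s\varepsilon-O(\varepsilon),s\varepsilon]$. Choosing $s\varepsilon$ a suitable distance $O(\varepsilon)$ below or above $t$ gives the two subsets. ∎

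Lemma 3 bounds prices from below only in total. The next lemma rules out large deviations that cancel each other.

**Lemma 5.** *There is a set $G\subseteq H$ with $|G|\ge\beta n/4$ such that $v_i\ge\beta_1$ and $p_i\ge\theta v_i-O(\varepsilon)$ for all $i\in G$.*

*Proof.* Put $g_i=p_i-\theta v_i$, $P=\{i\in H:g_i>0\}$ and $\mu=g(P)+\ell$. On $S\setminus H$ we have $p_i\le q_\theta(i)$, so Lemma 3 gives $g(H)\ge-(C_2+3)\ell$. The negative parts of the $g_i$ on $H$ thus sum to at most $(C_2+3)\mu$. Define
$$G=\Big\{i\in H:\ v_i\ge\beta_1,\ \ g_i\ge-\frac{4(C_2+3)\mu}{\beta n}\Big\}.$$
The first condition excludes at most $\beta n/2$ projects, by (R1). The second excludes at most $\beta n/4$, by Markov's inequality. Hence $|G|\ge\beta n/4$. Also $g(F)\ge-C_3v(F)\mu/n$ for every $F\subseteq G$. It remains to show that $\mu=O(\ell)$.

Sort $P$ by decreasing $g_i/v_i$, and let $R$ be the longest initial segment with $v(R)\le K_0-k$. It contains $O(1)$ members of $G$. Lemma 4 gives $F\subseteq G\setminus R$ with
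$$K_0-O(\varepsilon)\le v(R\cup F)<K_0.$$
By (2), $g(R)+g(F)\le O(\varepsilon)$. Therefore
$$g(R)\le C_3v(F)\mu/n+O(\varepsilon).$$

If $R=P$, the right-hand side is at most $\mu/2+O(\varepsilon)$, so $\mu=O(\ell)$.

Otherwise $v(R)>K_0-k-1$, and so $v(F)<k+1$. The ordering gives $g(R)\ge v(R)g(P)/n$. Thus
$$(K-k-1)\,g(P)\le C_3(k+1)\big(g(P)+\ell\big)+O(\ell).$$
By the choice of $K$, we get $g(P)=O(\ell)$. ∎

**Lemma 6.** *There is a constant $C_4$ with the following property. For every purchase, of value $a$ and cost $x$, and every sale, of value $b$ and revenue $y$,*
$$x-y\ \ge\ \theta(a-b)-C_4\varepsilon\,(1+|a-b|). \tag{3}$$

*Proof.* We first prove the separate bounds
$$x\ge\theta a-O(\varepsilon),\qquad y\le\theta b+O(\varepsilon)(1+b). \tag{4}$$

By Lemmas 4 and 5, some $F\subseteq G$ has $v(F)<K_0$ and $p(F)\ge\theta K_0-O(\varepsilon)$. By stability, $(A_0,z_0)$ costs more than $p(F)$. Since this purchase minimises $x-\theta a$, the first bound follows.

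A sale of value $b\le2$ can be enlarged by unsold members of $G$ to a value in $[K_0-O(\varepsilon),K_0)$. Then (2) and Lemma 5 give $y\le\theta b+O(\varepsilon)$. For a general sale, split its projects into at most $1+b$ groups of value at most $2$, and treat its external part separately. If that part has value above $1$, then by concavity its revenue per unit value is at most that of the external sale of value $1$. This proves the second bound.

We can *shrink* a purchase or a sale by removing projects and moving $z$ towards $\sigma$. This lowers its value in steps of at most $1$. The removed part also satisfies (4). Indeed, translating a stretch of external spending until it touches $\sigma$ can only raise its value in a purchase, and only lower it in a sale.

Put $\Gamma=x-y-\theta(a-b)$. Shrinking the purchase raises $\Gamma$ by at most $O(\varepsilon)$. Shrinking the sale by value $s$ raises $\Gamma$ by at most $O(\varepsilon)(1+s)$. By shrinking the more valuable side, we see that it suffices to prove $\Gamma\ge-O(\varepsilon)$ when $|a-b|\le1$.

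If $b\le k+3$, this follows from (4). Otherwise $a,b>k+2$, and there are two cases.

- *At least half of $G$ is not in the sale.* Shrink the sale until $a-b\in[k,k+1]$. By Lemma 4, add to the sale a subset of $G$ with value in $[a-b-O(\varepsilon),\,a-b)$. By Lemma 5, this addition raises $\Gamma$ by at most $O(\varepsilon)$.
- *At least half of $G$ is in the sale.* Shrink the purchase until $b-a\in[k,k+1]$. By Lemma 4, remove from the sale a subset of $G$ with value in $(b-a,\,b-a+O(\varepsilon)]$.

In both cases $\Gamma$ has risen by at most $O(\varepsilon)$ in total, and now $0<a-b\le O(\varepsilon)$. Stability gives $x>y$, so $\Gamma\ge-O(\varepsilon)$. ∎

Applying (3) to single projects gives
$$p_i\le\theta v_i+2C_4\varepsilon\quad(i\in S),\qquad c_j\ge\theta v_j-2C_4\varepsilon\quad(j\notin S). \tag{5}$$
Each difference $p_i-q_\theta(i)$ is thus at most $2C_4\varepsilon$. By Lemma 3, these differences sum to at least $-(C_2+3)\ell$. Hence
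$$\sum_{i\in S}|p_i-q_\theta(i)|=O(\ell). \tag{6}$$

## 5. Enumeration Algorithm

We keep the setting of Section 4 and also assume (R3), with
$$\Lambda=6C_4/\gamma,\qquad r=\beta\beta_1/(200C_1).$$
Let $J=\{i:c_i\ge\theta v_i+\Lambda\varepsilon\}$. Put $s_i=-1$ for $i\in S$ and $s_i=1$ for $i\notin S$, and define
$$Y_i=s_iX_i-\Lambda\varepsilon\,(1,1,1).$$
Lemma 6 lets the donor add or remove any projects of $J$ at a loss of $O(\varepsilon)$ each. This yields an optimality condition that no longer involves the lower level.

**Lemma 7.** *There is no $M\subseteq J$ for which all three coordinates of $\sum_{i\in M}Y_i$ are positive.*

*Proof.* Suppose there is such a set $M$, and let $S'=S\oplus M$. Then
$$w(S')>w(S),\qquad c(S')<c(S),\qquad v(S')-v(S)>\Lambda\varepsilon|M|.$$
Keep the prices on $S\setminus M$, and set $p'_i=(\theta v_i-2C_4\varepsilon)^+\le c_i$ on $M\setminus S$. By (5) and $\theta\Lambda\ge2C_4$,
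$$p'(S')-p(S)\ge\theta\big(v(S')-v(S)\big)-2C_4\varepsilon|M|\ge0 .$$
So $(S',\mathbf p',\sigma)$ satisfies (1). We show that it is stable, which contradicts the optimality of $S$.

Take a purchase and a sale for this triple, with values $a>b$, cost $x$ and revenue $y$. We may delete projects of price zero from the sale. Suppose that $m$ projects of $M$ then take part. If $m=0$, the stability of $(S,\mathbf p,\sigma)$ gives $x>y$.

Let $m\ge1$. Each purchased project of $M$ costs at least $\theta v_i+2C_4\varepsilon$, and each sold one earns $\theta v_i-2C_4\varepsilon$. Without these projects we have a purchase and a sale for $(S,\mathbf p,\sigma)$ whose values differ by at most $a-b+m$. By (3),
$$x-y\ge\theta(a-b)-C_4\varepsilon(1+a-b+m)+2C_4\varepsilon m\ge(\theta-C_4\varepsilon)(a-b)>0.\qquad∎$$

**Lemma 8.** *Some $u\in\Delta$ satisfies $\sum_{i\in J}(s_i\,u\cdot X_i-\Lambda\varepsilon)^+=O(\ell\varepsilon)$.*

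*Proof.* By the minimax theorem,
$$t:=\max_{\lambda\in[0,1]^J}\ \min_{u\in\Delta}\ u\cdot\sum_{i\in J}\lambda_iY_i=\min_{u\in\Delta}\ \sum_{i\in J}(u\cdot Y_i)^+\ \ge0 .$$
We must show that $t=O(\ell\varepsilon)$.

Take a saddle point $(\lambda,u)$. Passing to a vertex among the vectors $\lambda$ with the same sum $\sum_i\lambda_iY_i$, we may assume that at most three entries of $\lambda$ are fractional. We have $\lambda_i=1$ if $u\cdot Y_i>0$, and $\lambda_i=0$ if $u\cdot Y_i<0$. Put
$$M_0=\{i:\lambda_i=1\},\qquad S_0=S\oplus M_0,\qquad f=\sum_{0<\lambda_i<1}\lambda_is_iX_i .$$
Then $f\in[-3,3]^3$ and $|u\cdot f|\le3\Lambda\varepsilon$. For $i\in J$,
$$u\cdot X_i>\Lambda\varepsilon\ \Rightarrow\ i\in S_0,\qquad u\cdot X_i<-\Lambda\varepsilon\ \Rightarrow\ i\notin S_0. \tag{7}$$

We next find a ball to which (R3) applies. Since $t\ge0$, every coordinate of $\sum_{i\in M_0}s_iX_i$ is at least $-3$. Hence
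$$v(J\cap S_0)\ge v(J\cap S)-3,\qquad c(J\setminus S_0)\ge c(J\setminus S)-3 .$$
By (5) and (R1), all but $O(\ell)$ members of $G$ and of $I\setminus S$ lie in $J$. So $J\cap S_0$ and $J\setminus S_0$ each have at least $\beta\beta_1n/5$ members.

Consider eight planes: the six facet planes of $Q$, the plane $c=\theta v$, and the plane $u\cdot x=0$. By (R1), at most $8C_1(4rn+\ell)<\beta\beta_1n/5$ points lie within $2r$ of any of them. Thus $J\cap S_0$ and $J\setminus S_0$ each contain a project whose point is farther than $2r$ from all eight.

By (7), these two points lie on opposite sides of $u\cdot x=0$. Let $\mathcal B$ be the ball of radius $r$ centred where the segment between them crosses that plane. By convexity, $\mathcal B\subseteq Q$, and $c-\theta v\ge r$ on $\mathcal B$. All projects with $X_i\in\mathcal B$ therefore belong to $J$.

Take $N$ from (R3), and let $M=M_0\oplus N\subseteq J$. By (7), passing from $S_0$ to $S_0\oplus N$ changes the sum of the $X_i$ by
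$$-\sum_{i\in N}\operatorname{sign}(u\cdot X_i)X_i=f+O(\ell\varepsilon).$$
Consequently
$$\sum_{i\in M}s_iX_i=\sum_{i\in J}\lambda_is_iX_i+O(\ell\varepsilon),\qquad |M|\le\sum_{i\in J}\lambda_i+O(\ell).$$
Every coordinate of $\sum_{i\in M}Y_i$ is thus at least $t-O(\ell\varepsilon)$. Lemma 7 gives $t=O(\ell\varepsilon)$. ∎

In the following algorithm, $C_5$ is a sufficiently large integer constant.

**Algorithm 1: Candidate project sets**

For each pair of grid points $\hat\theta\in(0,1/\alpha]$ and $\hat u\in\Delta$:

1. Rank the projects by increasing $d_i=\min\{|c_i-\hat\theta v_i|,\ |\hat u\cdot X_i|\}$.
2. Add to $\mathcal L$ every set $T(\hat\theta,\hat u)\oplus M$ such that
$$\sum_{i\in M}(\operatorname{rank}(i)-C_5\ell)^+\le C_5\ell^2. \tag{8}$$

*Proof of Theorem 2.* By Lemma 1, (R1)–(R3) hold with probability at least $1-e^{-\ell}\ge1-\delta/2$. Assume that they do.

Round the threshold $\theta$ of Lemma 2 down to a grid point $\hat\theta$. Round the vector $u$ of Lemma 8 to a grid point $\hat u\in\Delta$ with $\|u-\hat u\|_1\le\varepsilon$. We prove the theorem for $\hat\theta$ and $\hat u$. The rounding changes the sum in (6) by at most $1$, which gives (a).

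Let $T=T(\hat\theta,\hat u)$, and consider a project with $d_i>(\Lambda+1)\varepsilon$. If $c_i<\hat\theta v_i$, then $i\in T$, and $i\in S$ by (5). Otherwise $i\in J$, and $i\in S\oplus T$ implies $s_i\,u\cdot X_i\ge d_i-\varepsilon$. Lemma 8 therefore gives
$$\sum_{i\in S\oplus T}\big(d_i-(\Lambda+1)\varepsilon\big)^+=O(\ell\varepsilon).$$
By (R1), $\operatorname{rank}(i)=O(nd_i+\ell)$. So $M=S\oplus T$ satisfies (8) for a suitable $C_5$, which proves (c). The positive terms of (8) are distinct integers. Hence $|M|=O(\ell)$, which proves (b).

Finally, the number of sets satisfying (8) is at most
$$2^{C_5\ell}\,e^{C_5\ell}\prod_{j\ge1}\big(1+e^{-j/\ell}\big)\le2^{C_5\ell}e^{(C_5+1)\ell}.$$
This family is closed under taking subsets, so depth-first search lists it with polynomial work per set. There are $O(n^3)$ grid pairs, and $e^{O(\ell)}=(n/\delta)^{O(1)}$. ∎

## 6. Pricing Algorithm

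It remains to decide which candidates are implementable. Fix a set $S$ with $\bar\sigma=B_r+B_d-c(S)\ge0$. By (A2), $\bar\sigma\le n$. Define
$$\Phi(S)=\sup\{p(S)+\sigma:\ (S,\mathbf p,\sigma)\text{ is stable},\ \sigma\le\bar\sigma\}.$$
This is well defined because $(S,\mathbf 0,0)$ is stable. We approximate $\Phi(S)$ using only triples that are exactly stable.

Given $\zeta\in(0,1)$, let $\eta=1/\lceil6n^2/\zeta\rceil$. Let $\underline c_i$ be $c_i$ rounded down to a multiple of $\eta$.

**Algorithm 2: Prices for a given set $S$**

For each multiple $\tau$ of $\eta$ in $[0,\bar\sigma]$, start from $\mathbf p=\mathbf 0$ and repeat the following $n/\eta^2+1$ times.

1. Consider the pairs $R\subseteq S$ and $A\subseteq I\setminus S$ with $p(R)>0$ and $z:=\tau+\eta+p(R)-\underline c(A)\ge0$. Let $\omega$ be the maximum of $v(A)-v(R)+h(z)$ over these pairs, or $-\infty$ if there are none.
2. Let $\sigma$ be the least number $\sigma\ge\tau$ with $h(\sigma)\ge\omega$. If it exists, $\sigma\le\min\{\tau+\eta,\bar\sigma\}$, and $(S,\mathbf 0,\sigma)$ is stable, then record $(S,\mathbf p,\sigma)$ and replace each $p_i$ by $\min\{p_i+\eta,\underline c_i\}$.
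3. Otherwise, lower by $\eta$ every positive price in the maximising set $R$, if there is one.

Return a recorded triple with the largest $p(S)+\sigma$, and call this number $\hat\Phi(S)$.

**Lemma 9.** *Algorithm 2 uses $(n/\zeta)^{O(1)}$ operations and depends on the budgets only through $B_r+B_d$. It returns a stable triple with $\sigma\le\bar\sigma$ and $\hat\Phi(S)\ge\Phi(S)-\zeta$.*

*Proof.* All prices are multiples of $\eta$. In Step 1, dynamic programming finds the least $v(R)$ for each value of $p(R)$ and the greatest $v(A)$ for each value of $\underline c(A)$. Step 2 uses Proposition 1(b). This gives the running time. The budgets enter only through $\bar\sigma$.

*Recorded triples are stable.* Take a reply $((S\cup A)\setminus R,z')$ with $c(A)+z'\le p(R)+\sigma$. If $p(R)=0$, it is no better than $(S,\sigma)$, because $(S,\mathbf 0,\sigma)$ is stable. If $p(R)>0$, then $z'\le z$, and so
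$$v(A)-v(R)+h(z')\le\omega\le h(\sigma).$$
Proposition 1(a) now gives stability.

*Accuracy.* Let $(S,\mathbf p^\circ,\sigma^\circ)$ be stable with $\sigma^\circ\le\bar\sigma$, and consider a run with $\tau\le\sigma^\circ\le\tau+\eta$. Suppose that every triple recorded in this run has
$$p(S)+\sigma<p^\circ(S)+\sigma^\circ-\zeta.$$
Put $p^*_i=(p_i^\circ-(2n+1)\eta)^+\le\underline c_i$. We show that each iteration lowers $\|\mathbf p-\mathbf p^*\|_2^2$ by at least $\eta^2$. This is a contradiction, since the initial value is at most $n$.

If Step 2 records a triple, then
$$p^*(S)-p(S)\ge\zeta-\eta-n(2n+1)\eta\ge n\eta.$$
Raising all prices by $\eta$ lowers the squared distance by at least $n\eta^2$. Capping them at $\underline c_i$ does not increase it.

If Step 3 is reached, then $h(\sigma^\circ)<\omega$. Otherwise Step 2 would find $\sigma\le\sigma^\circ$, and its conditions would hold by Proposition 1(b). The maximising pair thus exists and gives a reply that is better than $(S,\sigma^\circ)$. Stability yields $c(A)+z>p^\circ(R)+\sigma^\circ$, and hence
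$$p(R)>p^\circ(R)-(n+1)\eta .$$
Let $R'\neq\emptyset$ consist of the members of $R$ with positive price. We claim that $p(R')-p^*(R')\ge|R'|\eta$. This is clear if $p^*(R)=0$. Otherwise $p^*(R)\le p^\circ(R)-(2n+1)\eta$, and the difference is at least $n\eta$. So Step 3 lowers the squared distance by at least $|R'|\eta^2$. ∎

*Proof of Theorem 1.* In the trivial range $n=O(\ell)$, let $\mathcal L=2^I$. Otherwise run the test of Lemma 1, report failure if it rejects, and compute $\mathcal L$ by Algorithm 1. By Sections 4 and 5, the list then contains every optimal set.

Put $\zeta=\delta/(4|\mathcal L|)$, and run Algorithm 2 on each $S\in\mathcal L$ with $c(S)\le B_r+B_d$. Report failure if one of them satisfies
$$B_r-\zeta\le\hat\Phi(S)<B_r. \tag{9}$$
Otherwise, by Lemma 9 and Proposition 1(c), such a set is implementable exactly when $\hat\Phi(S)\ge B_r$. Return an implementable candidate with the largest $w(S)$, together with the subsidies constructed in Proposition 1(c). This solution is optimal, and the total work is $(n/\delta)^{O(1)}$.

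The test rejects with probability at most $\delta/2$. To bound the probability of (9), condition on everything except $\xi_r$ and $\xi_d$. This fixes $\mathcal L$ and $\zeta$. The pair $(B_r+B_d,\,B_r)$ is uniform on a parallelogram of area $1$, and its first coordinate ranges over an interval of length $2$.

The first coordinate determines $\hat\Phi(S)$, and (9) confines the second to an interval of length $\zeta$. So (9) has probability at most $2\zeta$ for each $S$, and at most $\delta/2$ over the whole list. ∎

## 7. Conclusion

Under (A1)–(A3), DR-BKP can be solved exactly in polynomial time with high probability, although both players have $n$ decisions and the leader alters the follower's constraint continuously.

Under (A1) and (A2), the threshold rule of Morton *et al.* describes every optimal solution up to a logarithmic total error, again with high probability. This holds whether or not the recipient spends her whole budget on health projects. Apart from logarithmically many exceptions, a project that misses the threshold is funded exactly when $u_1w_i+u_3v_i>u_2c_i$.

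Three questions are left open. The first is whether the degree of the polynomial can be made small and independent of $\gamma$. The second is whether the budget perturbation (A3), which is used only to exclude (9), can be removed. The third is whether the results extend to a few exact profit-to-cost ratios, as in the test instances of [2], where (R1) fails.
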